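# A Short Proof of Global Convergence for ADMM in Deep Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The dlADMM algorithm of Wang, Yu, Chen and Zhao trains a neural network by sweeping through its layers backward and then forward. Their main theorem states that, when the penalty exceeds twice the smoothness constant of the loss, the iterates have a limit point from every initialization and all limit points are critical. Its proof involves 1) eleven descent inequalities, 2) nine subgradient estimates, and 3) nonconvex updates whose steps are not controlled by descent. This paper gives a short proof with the same penalty threshold. One inequality between function values supplies both descent and optimality in the limit, so no subgradient estimate is needed. The proof also shows that each block of a limit point globally minimizes the augmented Lagrangian when the other blocks are fixed.

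## 1 Introduction

The Alternating Direction Method of Multipliers (ADMM) can train a neural network by treating the output of each layer as a separate variable [2]. Wang, Yu, Chen and Zhao [1] introduced a variant, dlADMM, and gave a global convergence theorem for it. Three features make their analysis long.

**1. Many descent estimates.** Eleven inequalities cover the different variables and sweep directions, and a further lemma handles the multiplier.

**2. A subgradient bound.** Each update is optimal at a different intermediate point. Transferring these optimality conditions to the end of the iteration takes nine cases and occupies most of the proof.

**3. Nonconvex updates.** The hidden pre-activations are minimized without a proximal term, so a small decrease in the objective need not mean a small step.

We avoid the subgradient bound by taking limits before differentiating. A comparison between two values of the augmented Lagrangian passes to the limit by continuity, whichever intermediate point it was made at. The contributions are the following.

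- We prove the global convergence theorem of [1] for every $\rho>2H$, with activations that need not be differentiable or Lipschitz. A single inequality replaces both the descent estimates and the subgradient bound.
- We obtain blockwise global minimality, for any number of training samples, and recover the $o(1/k)$ rate.
- We justify a step that [1] only asserts: the backward and forward values of a hidden pre-activation have the same limit.

Section 2 credits earlier work, Section 3 describes the algorithm, Section 4 gives the convergence results, and Section 5 concludes. The whole proof of the main theorem consists of Section 4.2 and Supplement A. It invokes no outside convergence result.

## 2 Related Work

**ADMM for deep learning:** The splitting comes from Taylor et al. [2], and the algorithm and theorem studied here come from [1]. Wang, Li and Zhao extended dlADMM to graph convolutional networks [3], and the analysis of a later parallel variant follows the route of [1] (see [4]). Zeng et al. analyzed a different ADMM [5] and block coordinate descent [6] for network training.

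**ADMM for nonconvex problems:** Hong, Luo and Razaviyayn [7] and Wang, Yin and Zeng [8] controlled the multiplier through the smooth block. Property 2 below is this argument, as adapted in [1]. Gao, Goldfarb and Curtis treated multiaffine constraints [9], and Chao et al. obtained blockwise optimal limits for such constraints with strongly convex objectives [10]. The closest general result we know is that of Hien and Papadimitriou [11], who also unify block updates through surrogates. They assume sufficient decrease in every block and a product formula for the subdifferential. They also linearize the loss and require a larger penalty, so their theorem does not cover dlADMM.

**Block coordinate methods:** Our tools are classical, and the contribution is their use to remove the longest part of the dlADMM analysis. Property 1 is a weighted form of the three-point inequality of Beck and Teboulle [12, Lemma 2.3]. Taking limits in comparisons of function values follows Razaviyayn, Hong and Luo [13] and Xu and Yin [14]; see also [7, Theorem 2.4]. The passage from blockwise minimality to criticality is a regularity argument in the spirit of Tseng [15]. Property 3 uses the monotonicity of proximal mappings [16, Chapter 12], and the rate uses the summability argument found in [17].

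## 3 The dlADMM Algorithm

### 3.1 Problem Formulation

| Notation | Description |
|---|---|
| $L$, $N$ | Numbers of layers and samples |
| $W_l\in\mathbb R^{n_l\times n_{l-1}}$, $b_l\in\mathbb R^{n_l}$ | Weights and bias, $1\le l\le L$ |
| $z_l\in\mathbb R^{n_l\times N}$ | Pre-activation, called *hidden* if $l<L$ |
| $a_l\in\mathbb R^{n_l\times N}$ | Output of layer $l<L$; $a_0=x$ is the fixed input |
| $f_l$ | Continuous activation, applied to each column |
| $R=R(\cdot\,;y)$, $\Omega_l$ | Real-valued convex loss and regularizers |

The formulas in [1] are written for $N=1$. We allow any $N$, which costs nothing. Norms and inner products are those of Frobenius. Write $X=(\mathbf W,\mathbf b,\mathbf z,\mathbf a)$, call each $W_l,b_l,z_l,a_l$ a *block*, and put
$$r_l(X)=z_l-W_la_{l-1}-b_l\mathbf 1^T .$$

**Problem 1** (Problem 2 of [1])**.** Subject to $r_L(X)=0$, minimize
$$F(X)=R(z_L)+\sum_{l=1}^L\Omega_l(W_l)+\frac\nu2\sum_{l=1}^{L-1}\big(\|r_l\|^2+\|a_l-f_l(z_l)\|^2\big).$$

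Here $\nu>0$. For $\rho>0$, the augmented Lagrangian is the continuous function
$$L_\rho(X,u)=F(X)+\langle u,r_L\rangle+\frac\rho2\|r_L\|^2 .$$
We set $\phi=L_\rho-R-\sum_l\Omega_l$.

### 3.2 The Backward and Forward Sweeps

Iteration $k$ takes $(X^k,u^k)$ to $(X^{k+1},u^{k+1})$. Every update uses the latest values of the other blocks.

1. **Backward sweep.** Update $z_L,b_L,W_L$. Then update $a_l,z_l,b_l,W_l$ for $l=L-1,\dots,1$.
2. **Forward sweep.** Update $W_l,b_l,z_l,a_l$ for $l=1,\dots,L-1$. Then update $W_L,b_L,z_L$.
3. **Dual update.** Set $u^{k+1}=u^k+\rho\, r_L(X^{k+1})$.

### 3.3 The Quadratic Approximation and Backtracking

Consider a block other than a hidden $z_l$, with current value $\xi$. Let $\ell(w)$ and $\psi(w)$ denote $L_\rho$ and $\phi$ as functions of that block alone. Then $\psi$ is a convex quadratic. The difference $\ell-\psi$ is also convex, since up to a constant it is $\Omega_l$, $R$ or $0$.

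For an array $D$ of positive coefficients, put $\|v\|_D^2=\sum_iD_iv_i^2$ and
$$Q(w)=\psi(\xi)+\langle\nabla\psi(\xi),w-\xi\rangle+\tfrac12\|w-\xi\|_D^2 .$$
A *proximal update* replaces $\xi$ by
$$\xi^+=\arg\min\,(Q+\ell-\psi),\qquad\text{with $D$ such that }\ \psi(\xi^+)\le Q(\xi^+).\tag{1}$$
The updates of [1] fall into three groups. Where its formulas or pseudocode have slips, such as a first trial for $W_l$ that omits $\Omega_l$, we follow the updates used in its proofs.

**1. Update $W_l$ and $a_l$.** These are proximal updates. A trial array $D$ is multiplied repeatedly by a fixed $\eta>1$ until the test in (1) passes.

**2. Update $b_l$ and $z_L$.** These blocks are minimized exactly. For $N=1$, this gives the bias steps of size $1/\nu$ and $1/\rho$ in [1]. Here $\nabla^2\psi=cI$, with $c=N\nu$ or $N\rho$ for a bias and $c=\rho$ for $z_L$. These are therefore proximal updates too, with $D\equiv c$ and $Q=\psi$.

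**3. Update a hidden $z_l$.** This block is also minimized exactly:
$$z_l^+\in\arg\min_w\ \|w-W_la_{l-1}-b_l\mathbf 1^T\|^2+\|a_l-f_l(w)\|^2.\tag{2}$$

The first trial of each backtracking search is left unspecified in [1]. We take its entries in a fixed interval $[m,M]\subset(0,\infty)$, which covers any fixed starting values. The proof in [1] tacitly uses both bounds, since its constants $C_2$ and $C$ must be uniform in $k$. Supplement C shows that an upper bound is necessary, and that the lower bound can be dispensed with when $N=1$.

The test passes once every entry of $D$ is at least the operator norm $\|\nabla^2\psi\|$. Backtracking therefore ends with
$$m\le D_i\le M\max\{1,\eta\|\nabla^2\psi\|/m\}.\tag{3}$$
In particular, $D$ is bounded whenever $\mathbf W$ and $\mathbf a$ are. After decreasing $m$ so that $m\le\min\{\nu,\rho\}$, we have $D_i\ge m$ in every proximal update.

## 4 Convergence Analysis

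### 4.1 Assumptions

The two assumptions are those of [1].

**Assumption 1 (Closed-form Solution).** For each $l<L$, the backward and forward sweeps solve (2) by continuous solution maps $\bar h_l(\mathbf W,\mathbf b,\mathbf a)$ and $h_l(\mathbf W,\mathbf b,\mathbf a)$, respectively.

**Assumption 2 (Objective Function).** $F$ is coercive on the feasible set $\{X:r_L(X)=0\}$, and $R$ has an $H$-Lipschitz gradient.

As in [1], $\partial$ is the general (limiting) subdifferential [16, Definition 8.3]. We need only the following consequence of its definition: $0\in\partial g(Y)$ whenever
$$g(Y+\delta)\ge g(Y)+o(\|\delta\|)\qquad(\delta\to0).\tag{4}$$

### 4.2 Key Properties

Denote the total decrease over the two sweeps of iteration $k$ by
$$\Delta_k=L_\rho(X^k,u^k)-L_\rho(X^{k+1},u^k).$$

**Property 1 (Comparison).** *Every proximal update satisfies, for all $w$,*
$$\ell(\xi^+)+\tfrac12\|w-\xi^+\|_D^2\le\ell(w)+\tfrac12\|w-\xi\|_D^2 .\tag{5}$$

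Taking $w=\xi$ gives descent. Since the updates (2) cannot increase $L_\rho$, summing over the proximal updates of iteration $k$ gives
$$\sum\|\xi^+-\xi\|_D^2\le2\Delta_k .\tag{6}$$

**Property 2 (Finite Total Descent).** *The sequence $(X^k,u^k)$ is bounded, $\sum_k\Delta_k<\infty$, and $r_L(X^k)\to0$.*

This is the only place where the size of $\rho$ matters.

**Property 3 (Unique Hidden Update).** *Subproblem (2) has exactly one solution. In particular, $\bar h_l=h_l$.*

This takes the place of a descent estimate for the hidden $z_l$.

**Theorem 1.** *Property 1 always holds. Property 2 holds under Assumption 2 when $\rho>2H$. Property 3 holds under Assumption 1.*

The three short proofs are in Supplement A. We now turn to the main theorem.

**Theorem 2 (Global Convergence).** *Let Assumptions 1 and 2 hold and let $\rho>2H$. For every $(X^0,u^0)$, the dlADMM sequence has a limit point. Every limit point $(X^*,u^*)$ satisfies the following.*

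*(i) $r_L(X^*)=0$, and each block of $X^*$ globally minimizes $L_\rho(\cdot,u^*)$ with the other blocks fixed.*

*(ii) $0\in\partial L_\rho(X^*,u^*)$. At this point we also have*
$$0\in\partial_{\mathbf W}L_\rho,\qquad\nabla_{\mathbf b}L_\rho=0,\qquad0\in\partial_{\mathbf z}L_\rho,\qquad\nabla_{\mathbf a}L_\rho=0 .$$

*Proof.* A limit point exists by Property 2. Let $k\to\infty$ along a subsequence on which $(X^{k+1},u^{k+1})\to(X^*,u^*)$. Property 2 gives $r_L(X^*)=0$ and $u^k=u^{k+1}-\rho\,r_L(X^{k+1})\to u^*$.

(i) By (6), each proximal update of iteration $k$ moves its block by at most $\sqrt{2\Delta_k/m}\to0$. Hence, at every stage of that iteration, $(\mathbf W,\mathbf b,\mathbf a,z_L)$ tends to $(\mathbf W^*,\mathbf b^*,\mathbf a^*,z_L^*)$.

By Property 3 and continuity of $h_l$, both values assigned to a hidden $z_l$ in iteration $k$ tend to $h_l(\mathbf W^*,\mathbf b^*,\mathbf a^*)$. The second of them is $z_l^{k+1}$, so $z_l^*=h_l(\mathbf W^*,\mathbf b^*,\mathbf a^*)$. This proves (i) for the hidden $z_l$. It also shows that every intermediate point of the forward sweep tends to $X^*$.

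For any other block, fix $w$ and apply (5) to its forward update. The points $\xi$ and $\xi^+$ have the same limit and $D$ is bounded, so the two squared norms differ by $o(1)$. Continuity of $L_\rho$ gives
$$L_\rho(X^*,u^*)\le L_\rho(X^*\text{ with this block replaced by }w,\ u^*).$$

(ii) Put $Y=(X^*,u^*)$ and count $u$ as one more block. Since $r_L(X^*)=0$, the function $L_\rho(X^*,\cdot)$ is constant, so $Y$ is minimal in this block too. Split a perturbation into its blocks as $\delta=\sum_i\delta_i$, and for a function $g$ define
$$E_g(\delta)=g(Y+\delta)-g(Y)-\sum_i\big[g(Y+\delta_i)-g(Y)\big].$$
This expression is linear in $g$, and $L_\rho$ is a linear combination of three kinds of terms.

- If $g$ depends on one block only, then $E_g=0$.
- If $g$ is a polynomial, then $E_g=o(\|\delta\|)$ by differentiability.
- If $g=\|a_l-f_l(z_l)\|^2$, let $a_l,z_l$ be the perturbed values. Expanding the squares gives
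$$E_g=-2\langle a_l-a_l^*,\,f_l(z_l)-f_l(z_l^*)\rangle,$$
which is $o(\|\delta\|)$ by continuity of $f_l$.

For $g=L_\rho$, every bracket in the definition of $E_g$ is nonnegative by (i). Thus
$$L_\rho(Y+\delta)-L_\rho(Y)\ge E_{L_\rho}(\delta)=o(\|\delta\|),$$
which is (4). Restricting $\delta$ to $\mathbf W$, $\mathbf b$, $\mathbf z$ or $\mathbf a$ gives the four partial conditions, because $L_\rho$ is differentiable in $\mathbf b$ and in $\mathbf a$. ∎

The rate stated in [1] follows as well.

**Theorem 3 (Convergence Rate).** *Let $s_k=\sum\|\xi^+-\xi\|^2$, summed over the proximal updates of iteration $k$, and let $c_k=\min_{0\le i\le k}s_i$. Under the hypotheses of Theorem 2, $c_k=o(1/k)$.*

The proof is in Supplement B.

## 5 Conclusion and Future Work

Global convergence of dlADMM follows from using one comparison inequality twice. At the current point it gives descent, and at an arbitrary point it gives blockwise minimality in the limit. Differentiation is then needed only at the limit point.

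The main remaining restriction is Assumption 1, which fails for ReLU. Supplement C covers ReLU in the formulation $N=1$ of [1]. We leave open the case of ReLU with several samples sharing a bias.

## References

[1] J. Wang, F. Yu, X. Chen and L. Zhao. ADMM for efficient deep learning with global convergence. *KDD*, 111–119, 2019. arXiv:1905.13611.

[2] G. Taylor, R. Burmeister, Z. Xu, B. Singh, A. Patel and T. Goldstein. Training neural networks without gradients: A scalable ADMM approach. *ICML*, 2016.

[3] J. Wang, H. Li and L. Zhao. A convergent ADMM framework for efficient neural network training. arXiv:2112.11619.

[4] J. Wang, H. Li, Z. Chai, Y. Wang, Y. Cheng and L. Zhao. Towards quantized model parallelism for graph-augmented MLPs based on gradient-free ADMM framework. arXiv:2105.09837.

[5] J. Zeng, S.-B. Lin, Y. Yao and D.-X. Zhou. On ADMM in deep learning: Convergence and saturation-avoidance. arXiv:1902.02060.

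[6] J. Zeng, T. T.-K. Lau, S. Lin and Y. Yao. Global convergence of block coordinate descent in deep learning. *ICML*, 2019. arXiv:1803.00225.

[7] M. Hong, Z.-Q. Luo and M. Razaviyayn. Convergence analysis of alternating direction method of multipliers for a family of nonconvex problems. *SIAM J. Optim.* 26, 2016. arXiv:1410.1390.

[8] Y. Wang, W. Yin and J. Zeng. Global convergence of ADMM in nonconvex nonsmooth optimization. *J. Sci. Comput.* 78, 2019.

[9] W. Gao, D. Goldfarb and F. E. Curtis. ADMM for multiaffine constrained optimization. arXiv:1802.09592.

[10] Y. Chao, M. Ciebielski, J. Etesami and M. Khadiv. Last-iterate convergence of ADMM on multi-affine quadratic equality constrained problem. arXiv:2603.11919.

[11] L. T. K. Hien and D. Papadimitriou. Multiblock ADMM for nonsmooth nonconvex optimization with nonlinear coupling constraints. arXiv:2201.07657.

[12] A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.* 2, 2009.

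[13] M. Razaviyayn, M. Hong and Z.-Q. Luo. A unified convergence analysis of block successive minimization methods for nonsmooth optimization. *SIAM J. Optim.* 23, 2013.

[14] Y. Xu and W. Yin. A block coordinate descent method for regularized multiconvex optimization with applications to nonnegative tensor factorization and completion. *SIAM J. Imaging Sci.* 6, 2013.

[15] P. Tseng. Convergence of a block coordinate descent method for nondifferentiable minimization. *J. Optim. Theory Appl.* 109, 2001.

[16] R. T. Rockafellar and R. J-B Wets. *Variational Analysis*. Springer, 1998.

[17] W. Deng, M.-J. Lai, Z. Peng and W. Yin. Parallel multi-block ADMM with $o(1/k)$ convergence. *J. Sci. Comput.* 71, 2017.

## Supplementary Materials

### A Proof of Theorem 1

**Property 1.** Let $S=Q+\ell-\psi$. Then
$$\ell(\xi^+)+\tfrac12\|w-\xi^+\|_D^2\le S(\xi^+)+\tfrac12\|w-\xi^+\|_D^2\le S(w)\le\ell(w)+\tfrac12\|w-\xi\|_D^2 .$$
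The first inequality is the test in (1). The second holds because $\xi^+$ minimizes $S$ and $S-\frac12\|\cdot\|_D^2$ is convex. The third holds because $\psi$ lies above its tangent at $\xi$. ∎

**Property 2.** Write $r^k=r_L(X^k)$ and $\mathcal L_k=L_\rho(X^k,u^k)$. The last primal update of an iteration minimizes over $z_L$, so $\nabla R(z_L^{k+1})+u^k+\rho r^{k+1}=0$. Hence
$$u^k=-\nabla R(z_L^k)\qquad(k\ge1).\tag{7}$$
Let $k\ge1$, and let $d_1,d_2$ be the two displacements of $z_L$ in iteration $k$. By (6),
$$\|z_L^{k+1}-z_L^k\|^2\le2\|d_1\|^2+2\|d_2\|^2\le4\Delta_k/\rho .$$
(The corresponding step in [1] omits the factor 2. Restoring it leaves the threshold $2H$ intact.) By (7), the dual update raises $L_\rho$ by
$$\rho\|r^{k+1}\|^2=\frac1\rho\|u^{k+1}-u^k\|^2\le q\Delta_k,\qquad q=\frac{4H^2}{\rho^2}<1.\tag{8}$$
Therefore
$$\mathcal L_{k+1}\le\mathcal L_k-(1-q)\Delta_k.\tag{9}$$

Replace $z_L^k$ by $z_L^k-r^k$ in $X^k$ to obtain a feasible point $\hat X^k$. Since $\nabla R$ is $H$-Lipschitz, (7) gives
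$$R(z_L^k-r^k)\le R(z_L^k)+\langle u^k,r^k\rangle+\frac H2\|r^k\|^2.$$
Consequently,
$$F(\hat X^k)+\frac{\rho-H}2\|r^k\|^2\le\mathcal L_k\le\mathcal L_1 .$$
On the closed feasible set, $F$ is continuous and coercive, so it is bounded below and has bounded sublevel sets. Thus $\mathcal L_k$ is bounded below, and $\hat X^k$ and $r^k$ are bounded. Hence $X^k$ is bounded, and so is $u^k$ by (7). Summing (9) gives $\sum_k\Delta_k<\infty$, and (8) gives $r^k\to0$. ∎

**Property 3.** Subproblem (2) separates over columns. For one column it reads $\min_w\|w-p\|^2+g(w)$, where shifting $b_l$ shifts $p$ equally and leaves $g$ unchanged. Let $\zeta$ be any minimizer, let $\zeta_0$ be the one supplied by $h_l$, and put $v=\zeta-\zeta_0$. For $t>0$, let $\zeta_t$ be the minimizer supplied by $h_l$ when $b_l$ is replaced by $b_l+tv$. Then
$$\|\zeta-p\|^2+g(\zeta)\le\|\zeta_t-p\|^2+g(\zeta_t),$$
$$\|\zeta_t-p-tv\|^2+g(\zeta_t)\le\|\zeta-p-tv\|^2+g(\zeta).$$
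Adding gives $\langle\zeta_t-\zeta,v\rangle\ge0$. As $t\downarrow0$, continuity of $h_l$ yields $-\|v\|^2\ge0$. Hence $\zeta=\zeta_0$. ∎

### B Proof of Theorem 3

By (6), $s_i\le2\Delta_i/m$, so $\sum_is_i<\infty$. Therefore $\frac k2c_k\le\sum_{k/2<i\le k}s_i\to0$. ∎

### C Complements on the Hypotheses

Nothing in this section is used in Theorems 1–3.

**The backtracking coefficients need an upper bound.** Take $L=N=1$, scalar variables, $x=0$, $R(z)=z^2/2$ and $\Omega_1(W)=W^2/2$. Both assumptions hold. Since $\phi$ does not depend on $W$, every trial is accepted. With trial value $j^2$, the $j$th update of $W$ multiplies it by $j^2/(1+j^2)$. The infinite product is positive. If $W^0\ne0$, the limit therefore has $\nabla_WL_\rho=W^*\ne0$.

**ReLU does not satisfy Assumption 1.** For $p=1-\sqrt2$, the function $(w-p)^2+(1-\max\{w,0\})^2$ attains its minimum $1$ at both $p$ and $(1+p)/2$. This tie is also visible in the formula of [6, Appendix E]. By Property 3, no continuous solution map exists, contrary to a remark in [1].

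In the formulation of [1], both ReLU and arbitrarily small trial values can nevertheless be handled.

**Proposition 4.** *Let $N=1$ and $\rho>2H$, and let Assumption 2 hold. Allow any positive trial arrays for which the accepted arrays $D$ are uniformly bounded above. Suppose either that Assumption 1 holds, or that each $f_l$ is locally Lipschitz and (2) returns arbitrary minimizers. Then the conclusions of Theorem 2 hold.*

Trial entries in $[m,M]$ meet the condition on $D$, by (3), (6) and Property 2.

*Proof.* The proofs of Properties 1 and 2 use neither Assumption 1 nor bounds on $D$. Take a subsequence as in Theorem 2, and let bars denote the backward values in iteration $k$. Put $(\kappa_l,e_l)=(\nu,r_l)$ for $l<L$ and $(\kappa_L,e_L)=(\rho,r_L+u^k/\rho)$. During the sweeps, up to a constant,
$$\phi=\sum_{l\le L}\frac{\kappa_l}2\|e_l\|^2+\frac\nu2\sum_{l<L}\|a_l-f_l(z_l)\|^2 .$$

Since $N=1$, an update of $b_l$ sets $e_l$ to zero and lowers $L_\rho$ by $\kappa_l\|e_l\|^2/2\le\Delta_k$. So $e_l\to0$ just before either update of $b_l$. For a proximal update with displacement $d$, (1) and (6) give
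$$\langle d,\nabla^2\psi\,d\rangle\le\|d\|_D^2\le2\Delta_k .$$
Thus updates of $a_{l-1}$ and $W_l$ change $e_l$ by $o(1)$, and updates of $a_l$ and $z_L$ have $d\to0$. Because $D$ is bounded, the entrywise product $D\circ d$ also tends to zero. The forward updates of $a_{l-1}$ (if $l>1$), $W_l$ and $b_l$ are consecutive, so $e_l\to0$ throughout them.

The forward update of $W_l$ therefore changes both $L_\rho$ and $\phi$ by $o(1)$, whence $\Omega_l(\bar W_l)-\Omega_l(W_l^{k+1})\to0$. Assumption 2 makes $\Omega_l$ coercive: vary $W_l$ at a feasible point and adjust $b_l$ to keep $r_l$ fixed. Hence $\bar W_l$ is bounded.

With residuals evaluated just before the update in question, the forward optimality conditions are
$$\kappa_le_l(a_{l-1}^{k+1})^T-D\circ d\in\partial\Omega_l(W_l^{k+1}),$$
$$\nu\big(\bar a_l-f_l(z_l^{k+1})\big)=\kappa_{l+1}\bar W_{l+1}^Te_{l+1}-D\circ d .$$
In the limit, $W_l^*$ minimizes $\Omega_l$ and $a_l^*=f_l(z_l^*)$. Since $e_L=0$ after the forward update of $b_L$, we also have $u^{k+1}=\rho(z_L^{k+1}-\bar z_L)\to0$. Thus $u^*=0$, and $z_L^*$ minimizes $R$ by (7).

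Now fix $l<L$ and put $p=W_l^*a_{l-1}^*+b_l^*$. Taking limits in the forward update (2) shows that $z_l^*$ minimizes
$$g(w)=\|w-p\|^2+\|f_l(z_l^*)-f_l(w)\|^2 .$$
We claim that $z_l^*=p$.

- If $f_l$ is locally Lipschitz, the second term is $O(\|w-z_l^*\|^2)$. Hence $0=\nabla g(z_l^*)=2(z_l^*-p)$.
- Under Assumption 1, note that the forward bias update gives $\bar z_l=W_l^{k+1}a_{l-1}^{k+1}+b_l^{k+1}\to p$. Since $e_l\to0$ before the backward bias update, $W_l^ka_{l-1}^k+b_l^k\to p$ as well. Taking limits in the backward update (2) shows that $p$ minimizes $g$. Property 3 gives $z_l^*=p$.

Together with Property 2, this shows that $r_l(X^*)=0$ for all $l$. So $X^*$ minimizes every term of $L_\rho(\cdot,0)$, and (i) holds. Part (ii) was derived from (i) and continuity of the $f_l$ alone, so it holds too. ∎
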